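# Every online learnable class has a large margin in negative curvature and bounded dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Negatively curved spaces are widely used to represent data, but it has been unclear how much they can gain over linear spaces in classification. We determine exactly which classes they represent with a large margin. A binary class has finite Littlestone dimension if and only if its domain embeds into the unit ball of a CAT(−1) space so that, for every hypothesis, the convex hulls of the two labels are a uniform distance apart. The space can be glued from pieces of hyperbolic space, and both its *dimension* and the *margin* are controlled by the Littlestone dimension alone. Consequently, a single two-prototype perceptron learns every online learnable class. There are classes on $n$ points for which our dimension and margin are constants, whereas Euclidean and hyperbolic space need dimension $n^{1-\epsilon}$ and allow margin at most $n^{-1/2+\epsilon}$.

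## 1 Introduction

Trees embed almost isometrically into the hyperbolic plane (Sarkar, 2011), and this has prompted the design of classifiers that work directly in hyperbolic space. Weber, Zaheer, Rawat, Menon and Kumar (2020) asked whether the geometry brings provable benefits for classification. They studied large-margin hyperplanes and argued that, for hierarchical data, a hyperbolic embedding retains the margin in fewer dimensions than a Euclidean one.

Their comparison raises a more basic question: *which learning problems become low-dimensional, large-margin problems once the feature space may be negatively curved?* For flat feature spaces the answer is discouraging. Ben-David, Eiron and Simon (2002) found easily learnable classes for which every Euclidean embedding is nearly as bad as giving each point its own coordinate.

We answer the question completely. Our contributions are:

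**(i)** Every class of Littlestone dimension at most $d$ embeds with margin $\gamma(d)>0$ into the unit ball of a CAT(−1) complex of dimension at most $N(d)$ (Theorem 4.1). Conversely, a margin in a bounded CAT(0) space gives a mistake bound (Proposition 3.1). So online learnability is *equivalent* to large margin in negative curvature.

**(ii)** The advantage over linear spaces, and over hyperbolic space itself, is close to the largest possible (Theorem 5.1 and Table 1).

Contribution (i) does not assume that the data is hierarchical. The proof shows that every online learnable class has a hidden hierarchy of bounded depth, with a non-transitive ancestor relation, and that every such hierarchy carries a negatively curved metric.

The space depends on the class, and it is not a manifold: as in a tree, arbitrarily many cells can meet along a face. The constants $N(d)$ and $\gamma(d)$ come from finiteness and compactness arguments, and we make no claim about running time.

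| Feature space | Dimension | Margin |
|---|---|---|
| Euclidean, unit ball (prior work) | $\ge n^{1-\epsilon}$ | $\le n^{-1/2+\epsilon}$ |
| Any normed space (prior work) | $\ge n^{1-\epsilon}$ | – |
| Hyperbolic space, any radius | $\ge n^{1-\epsilon}$ | $\le n^{-1/2+\epsilon}$ |
| CAT(−1) complex, unit ball (this paper) | $O_\epsilon(1)$ | $\Omega_\epsilon(1)$ |

*Table 1: Embeddings of the $n$-point classes of Theorem 5.1.*

**Related work.** Large-margin classification in hyperbolic space was developed by Cho et al. (2019), Weber et al. (2020) and Chien et al. (2021). Rawal and Vishwanath (2026) separate hyperbolic from Euclidean representations for Lipschitz predictors on trees. Srebro, Sridharan and Tewari (2011) prove a universality theorem for mirror descent, which works in linear spaces of unrestricted dimension. Ashlagi et al. (2026) study margins in general metric spaces and construct a margin-learnable class that embeds in no learnable Banach space. Their setting is real-valued and statistical, whereas ours concerns total binary classes and online learning. We know of no earlier geometric representation of all Littlestone classes in bounded dimension.

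The proof borrows from two areas. Its combinatorial part uses the ranks and types of stability theory (Shelah, 1990), in a finite form close to the irreducibility of Ghazi et al. (2021). The resulting structure is a variant of a trellis, or non-transitive lattice (Skala, 1971).

The geometric part uses the link condition of Gromov (1987), and the idea of Moussong (1988) that links without closed geodesics of length at most $2\pi$ can be perturbed. Our metric is modelled on the orthoscheme complexes of Brady and McCammond (2010). These are CAT(0) for modular lattices and semilattices (Chalopin et al., 2020; Hirai, 2021). We have neither modularity nor transitivity.

## 2 Background and notation

### 2.1 Spaces of negative curvature

A geodesic space is CAT(0), respectively CAT(−1), if its triangles are at least as thin as triangles with the same side lengths in the Euclidean, respectively hyperbolic, plane. Every CAT(−1) space is CAT(0). CAT(1) is defined by comparison with the unit sphere, for triangles of perimeter below $2\pi$.

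In a CAT(0) space balls are convex, and the point $p_t$ at fraction $t$ along the geodesic $[p,x]$ satisfies
$$\operatorname{dist}(p_t,q)^2\le(1-t)\operatorname{dist}(p,q)^2+t\operatorname{dist}(x,q)^2-t(1-t)\operatorname{dist}(p,x)^2. \tag{2.1}$$
Appendix A lists the facts that we use from Bridson and Haefliger (1999), cited as [BH].

### 2.2 Online learnability

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, with $\mathcal X$ and $\mathcal H$ nonempty and possibly infinite. The Littlestone dimension $\operatorname{Ldim}\mathcal H$ equals the optimal deterministic mistake bound on sequences labelled by a member of $\mathcal H$ (Littlestone, 1988).

We also use the *rank* of a set $S\subseteq\mathcal X$. The empty set has rank $-1$, and nonempty sets have rank at least $0$. For $r\ge0$, we have $\operatorname{rk}S\ge r+1$ if some $h\in\mathcal H$ splits $S$ into two parts of rank at least $r$. Rank is monotone under inclusion, and $\operatorname{rk}\mathcal X$ is the dual Littlestone dimension. If $\operatorname{Ldim}\mathcal H\le d$, then $\operatorname{rk}\mathcal X\le2^{2^{d+2}}$ (Bhaskar, 2021).

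### 2.3 Large-margin classification

An *embedding* is any map $\varphi:\mathcal X\to M$ into a CAT(0) space. It has **margin $\gamma$** for $\mathcal H$ if, for every $h\in\mathcal H$, there are geodesically convex sets
$$A_h^+\supseteq\varphi(h^{-1}(+1)),\qquad A_h^-\supseteq\varphi(h^{-1}(-1)),\qquad \operatorname{dist}(A_h^+,A_h^-)\ge2\gamma .$$
In Hilbert space this is the usual margin. In hyperbolic space $\mathbb H^k$ it implies separation by a hyperplane with margin $\gamma$ in the sense of Weber et al. (2020).

## 3 Separator learning in nonpositive curvature

### 3.1 The two-prototype perceptron

We first check that this margin makes learning possible. The algorithm is the nearest-point method of Kozinec (1973), with segments replaced by geodesics.

> **Algorithm 1.** Until both labels have appeared, predict the label seen so far. Let $p_+$ and $p_-$ be the first points with each label. From then on, predict the label of the nearer prototype. If an example $(x,y)$ has $\operatorname{dist}(x,p_{-y})\le\operatorname{dist}(x,p_y)$, replace $p_y$ by the point of $[p_y,x]$ closest to $p_{-y}$.

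**Proposition 3.1.** *Suppose that the examples lie in a ball of radius $R$ in a CAT(0) space and have margin $\gamma$. Then Algorithm 1 makes at most $4R^2/\gamma^2$ updates, and at most $4R^2/\gamma^2+2$ mistakes.*

*Proof.* The prototypes stay in the ball and in their convex sets, so their distance $\Delta$ lies in $[2\gamma,2R]$. At an update, (2.1) bounds the new distance by $\Delta'^2\le(1-t)\Delta^2+4t^2R^2$ for every $t\in[0,1]$. Taking $t=\Delta^2/(8R^2)$ gives $\Delta'^2\le\Delta^2(1-\Delta^2/(16R^2))$. Hence $\Delta^{-2}$ grows by at least $1/(16R^2)$ per update, and it never exceeds $1/(4\gamma^2)$. ∎

### 3.2 The challenge of large-margin embedding

The converse is much harder. One bounded space must separate all hypotheses at once, and a convex hull is generated by arbitrarily many rounds of joining points by geodesics.

The lines of a finite projective plane show why curvature can help. Join every point to every line by an edge, of length $\pi/2-0.1$ if they are incident and $\pi/2+0.3$ otherwise. Every 4-cycle contains a non-incident pair, so every cycle has length at least $2\pi$. The cone over this graph is therefore CAT(0). At its apex, each line makes an acute angle with its own points and an obtuse angle with all others, by amounts independent of the size of the plane.

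A general Littlestone class has many 4-cycles consisting entirely of incidences. They must be filled by further cells, which create further short cycles. We have to make this process stop after a bounded number of steps while keeping the hulls apart.

## 4 Large-margin embeddings via hidden hierarchies

**Theorem 4.1.** *For every $d$ there are $N(d)<\infty$ and $\gamma(d)>0$ with the following property. Every class with $\operatorname{Ldim}\mathcal H\le d$ has an embedding with margin $\gamma(d)$ into a ball of radius $1$ in a complete CAT(−1) space. The space is the hyperbolic cone over a spherical simplicial complex, and has dimension at most $N(d)$.*

**Corollary 4.2.** *The following are equivalent.*

1. *$\mathcal H$ has finite Littlestone dimension.*
2. *$\mathcal H$ has positive margin in a bounded subset of a CAT(0) space.*
3. *$\mathcal H$ has positive margin in a bounded subset of a finite-dimensional CAT(−1) complex.*

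*In any such embedding, Algorithm 1 learns $\mathcal H$ with a finite mistake bound, and every nonconstant $h\in\mathcal H$ is a nearest-prototype rule with two prototypes.*

*Proof.* Theorem 4.1 gives 1⇒3, the implication 3⇒2 is immediate, and Proposition 3.1 gives 2⇒1. For the last claim, feed Algorithm 1 examples that cause an update until none remains. ∎

We now describe the construction and deduce Theorem 4.1 from four lemmas, which are proved in Appendix B.

### 4.1 A hierarchy of bounded depth

**Definition 4.3.** A *scaffold* with $N$ levels consists of the following data.

- A set $V=V_1\sqcup\dots\sqcup V_N$ of vertices. Levels may be empty.
- For each $v\in V_j$, a *shadow* $S_v$ with $v\in S_v\subseteq\{v\}\cup V_{<j}$.
- A family of subsets of $V$, called *flats*, which contains $\emptyset$ and all shadows and is closed under pairwise intersection.

We require that every nonempty flat $I$ has a *top*, that is, a vertex $m\in I$ with $I\subseteq S_m$.

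A rooted tree of bounded depth is an example, with subtrees as shadows. In general, however, $z\in S_v$ does not imply $S_z\subseteq S_v$.

**Lemma 4.4.** *If $\operatorname{Ldim}\mathcal H\le d$, there is a scaffold with $N(d)$ levels and $V_1=\mathcal X$ in which every $h\in\mathcal H$ has two disjoint flats $I_h^\pm\supseteq h^{-1}(\pm1)$.*

### 4.2 Weights

Let $\mathbb R^V$ denote the finitely supported vectors, with basis $(e_v)$ and $\ell_1$ norm $\|\cdot\|$. Write $a(S)=\sum_{v\in S}a_v$. Define
$$W_1=2,\qquad \beta_{ik}=(32W_k)^{k+1-i}\quad(1\le i\le k),\qquad W_{k+1}=2+\beta_{1k},$$
and put $W=W_{N+1}$ and $\delta=1/(2W)$. For $I\subseteq V$ and $0\le k\le N$, let
$$F_k^I(a)=\sum_{i\le k}\Big[a(V_i\cap I)-\beta_{ik}\,a(V_i\setminus I)-\delta\beta_{ik}\,a(V_i)\Big].$$
On $V_{\le k}$, the coefficients of this form lie in $[\tfrac12,1]$ inside $I$ and in $[-W,-64]$ outside $I$. For $v\in V_j$, put $F_v=F_{j-1}^{S_v}$.

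Call $a\in\mathbb R^V$ **$\theta$-balanced at level $j$** if one of the following holds:

- **(B1)** For some $v\in V_j$, the vector $a$ vanishes on $V_j\setminus\{v\}$, and $|a_v+F_v(a)|\le\theta\|a\|$.
- **(B2)** We have $a\ge0$ on $V_j$, and $a_v+F_v(a)\le2a(V_j\setminus\{v\})+\theta\|a\|$ for every $v\in V_j$.

These conditions will describe how a geodesic can bend.

**Lemma 4.5.** *There is $\theta=\theta(N)>0$ such that the following holds in every scaffold with $N$ levels. Let $a\ne0$ be supported on $V_{\le k}$ and $\theta$-balanced at levels $1,\dots,k$. Then $F_k^I(a)<0$ for every flat $I\subseteq V_{\le k}$. If $k<N$, then also $F_u(a)+F_{u'}(a)<0$ for all distinct $u,u'\in V_{k+1}$.*

The first inequality will control convex hulls, and the second will control curvature.

### 4.3 The space

Put $\eta=\min\{\theta/W,(2NW)^{-2}\}$. Positive scales $\tau_1,\dots,\tau_N$ are *admissible* if $\tau_1=1$ and $\tau_{j+1}\le\eta\tau_j$. They define a symmetric bilinear form $\Gamma$ on $\mathbb R^V$. For $v\in V_j$, set
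$$\Gamma(e_v,e_v)=\tau_j,\qquad \Gamma(e_z,e_v)=\tau_jF_v(e_z)\ \ (z\in V_{<j}),\qquad \Gamma(e_z,e_v)=0\ \ (z\in V_j\setminus\{v\}).$$

A *face* is a set of vertices, possibly empty, with at most one vertex in each level. After normalizing the $e_v$, the Gram matrix of a face has off-diagonal entries at most $W\sqrt\eta\le1/(2N)$ in absolute value. Its eigenvalues are therefore at least $\frac12$, so $\Gamma$ is an inner product on the span of each face.

Let $C$ be the union of the nonnegative orthants spanned by faces, with the path metric given by $\Gamma$. For a face $\sigma\subseteq V_{\le k}$, let $Z_k(\sigma)$ be the set of $\Gamma$-unit vectors that

- are supported on a face $\omega$ with $\sigma\subseteq\omega\subseteq V_{\le k}$,
- are nonnegative outside $\sigma$, and
- are $\Gamma$-orthogonal to $e_v$ for every $v\in\sigma$.

With its path metric, $Z_k(\sigma)$ is a spherical simplicial complex, in which the link of a vertex $v$ is $Z_k(\sigma\cup\{v\})$. The space $C$ is the Euclidean cone over $Z=Z_N(\emptyset)$. For fixed scales, only finitely many simplex shapes occur over all scaffolds with $N$ levels.

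**Lemma 4.6.** *Let the scales be admissible, and let $\xi,\xi'\in Z_k(\sigma)$ be at distance at least $\pi$. Then $\xi+\xi'$ is nonzero and $\theta$-balanced at levels $1,\dots,k$.*

**Lemma 4.7.** *There are admissible scales, depending only on $N$, for which $Z$ is CAT(1) for every scaffold with $N$ levels.*

### 4.4 Margin analysis

*Proof of Theorem 4.1.* Take the scaffold of Lemma 4.4 and the scales of Lemma 4.7. Let $M$ be the hyperbolic cone over $Z$. By (G3) in Appendix A, it is a complete CAT(−1) space, and its dimension is at most $N$. Send $x\in\mathcal X=V_1$ to the point $\varphi(x)$ at distance $1$ from the apex in direction $e_x$.

Let $I$ be a flat. Geodesics in $C$ are piecewise linear. By (G4), each nonzero jump in velocity is a positive multiple of some $\xi+\xi'$ as in Lemma 4.6, with $k=N$. By Lemma 4.5, $F_N^I$ is negative on this jump. Hence **$F_N^I$ is concave along every geodesic of $C$.** By the eigenvalue bound, it is also $L$-Lipschitz with $L=W\sqrt{2N/\tau_N}$.

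The Klein map $\kappa:M\to C$ of (G3) is 1-Lipschitz and sends geodesic segments onto geodesic segments. For $h\in\mathcal H$, put $G^\pm=F_N^{I_h^\pm}\circ\kappa$ and
$$A_h^\pm=\{p\in M:\ G^\pm(p)\ge\tfrac12\tanh1\}.$$
These sets are convex. Since $\kappa(\varphi(x))=(\tanh1)e_x$, they contain $\varphi(h^{-1}(\pm1))$.

The flats $I_h^+$ and $I_h^-$ are disjoint, so the sum of the two forms has only negative coefficients. Thus $G^++G^-\le0$ on $M$, and $G^+\le-\frac12\tanh1$ on $A_h^-$. It follows that $\operatorname{dist}(A_h^+,A_h^-)\ge(\tanh1)/L$, which depends only on $d$. ∎

## 5 Dimension–margin trade-off

### 5.1 Linear and hyperbolic spaces

Every class on $n$ points has a Euclidean embedding with dimension $n$ and margin $n^{-1/2}$ in the unit ball. For some classes covered by Theorem 4.1, neither Euclidean nor hyperbolic space does much better.

**Theorem 5.1.** *For every $\epsilon\in(0,\frac12)$ and all large $n$, there is a class on $n$ points with the following properties.*

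1. *It has margin $\Omega_\epsilon(1)$ in the unit ball of a CAT(−1) complex of dimension $O_\epsilon(1)$.*
2. *Every realization by halfspaces of $\mathbb R^k$ or $\mathbb H^k$ has $k\ge n^{1-\epsilon}$.*
3. *Every embedding into the unit ball of a Hilbert space, or anywhere into any $\mathbb H^k$, has margin at most $n^{-1/2+\epsilon}$.*

The linear lower bounds follow the counting argument of Ben-David, Eiron and Simon (2002). We transfer them to hyperbolic space with the dimension reduction of Benjamini and Makarychev (2009). Part 2 does not involve a norm, so no choice of normed space gives bounded dimension.

### 5.2 General nonpositive curvature

Some loss in $d$ is unavoidable in Theorem 4.1, even in unrestricted dimension.

**Proposition 5.2.** *For every $d$, some class of Littlestone dimension at most $d$ has margin at most $2^{-d/2}$ in the unit ball of every complete CAT(0) space.*

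Both results are proved in Appendix C.

## 6 Conclusion and future work

A binary class has a large margin in a bounded negatively curved space exactly when it is online learnable, and a bounded number of dimensions then suffices. Three questions remain open: (i) the true growth of $N(d)$ and $1/\gamma(d)$; (ii) whether the equivalence of 1 and 2 in Corollary 4.2 extends to partial concept classes; and (iii) for which classes the geodesics needed by Algorithm 1 can be computed efficiently.

## Appendix A. Complexes and cones

All spherical complexes below have finitely many simplex shapes. Points in different components are at infinite distance.

**(G1) Geodesics** [BH, I.7.19, I.7.28]. Each component is a complete geodesic space. Geodesics are finite concatenations of arcs within simplices. The number of arcs needed is bounded in terms of the length and the set of shapes.

**(G2) Curvature** [BH, II.5.4, II.1.4, II.3.15]. A spherical complex is CAT(1) if and only if its vertex links are CAT(1) and it contains no isometrically embedded circle of length below $2\pi$. In a CAT(1) space, local geodesics of length at most $\pi$ are geodesics.

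The spherical join of two CAT(1) spaces is CAT(1). Its points have the form $(\cos\alpha)\,p+(\sin\alpha)\,q$ with $\alpha\in[0,\pi/2]$, and its metric is given by
$$\cos\operatorname{dist}=\cos\alpha\cos\alpha'\cos\operatorname{dist}(p,p')+\sin\alpha\sin\alpha'\cos\operatorname{dist}(q,q'), \tag{A.1}$$
with all distances truncated at $\pi$.

**(G3) Cones** [BH, I.5.9, I.5.10, II.3.14]. If $Z$ is complete and CAT(1), its Euclidean cone is complete and CAT(0), and its hyperbolic cone is complete and CAT(−1). In either cone, a geodesic between points whose directions are at distance at least $\pi$ passes through the apex. Otherwise it lies in the planar sector over the geodesic joining the directions.

On each sector, $\kappa(r,z)=(\tanh r)z$ is the map to the Klein model. Hence $\kappa$ is 1-Lipschitz and sends geodesic segments of the hyperbolic cone onto those of the Euclidean cone.

**(G4) Bending.** Consider a breakpoint $x$ of a unit-speed local geodesic in $C$ or $Z_k(\sigma)$, viewed as a curve in $\mathbb R^V$. For $C$, take $k=N$ and $\sigma=\emptyset$. Put $\sigma'=\sigma\cup\operatorname{supp}x$.

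The space of directions at $x$ is the join of a round sphere, possibly empty, with $Z_k(\sigma')$. The backward and forward directions are at distance at least $\pi$ [BH, I.7]. By (A.1), their components along the face cancel. Their normal components either vanish, or have equal length and directions $\xi,\xi'\in Z_k(\sigma')$ at distance at least $\pi$. So the jump in velocity is zero or a positive multiple of such a sum $\xi+\xi'$.

**Lemma A.1.** *Let $Y_\nu$ be spherical complexes with shapes from one finite set, and let $y_\nu^1,\dots,y_\nu^q\in Y_\nu$. Let $\psi_\nu:Y_\nu\to\mathbb R$ be the restriction of a linear form on each simplex, with vertex values from one finite set. Then, along a subsequence, the numbers*
$$\min\{4,\operatorname{dist}(y_\nu^i,y_\nu^j)\}\quad\text{and}\quad\psi_\nu(y_\nu^i)$$
*converge to the corresponding numbers for some points $y^1,\dots,y^q$ in a single $(Y_{\nu_0},\psi_{\nu_0})$.*

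*Proof.* For each point, choose a simplex containing it and identify that simplex with its model shape. By (G1), the truncated distance function between two simplices is determined by which chains of boundedly many simplices join them. There are finitely many such chains up to isometric gluing, and hence finitely many possible distance functions. There are also finitely many possible restrictions of $\psi_\nu$.

Pass to a subsequence on which all these continuous functions are fixed and the points converge in their model simplices. Read the limit points in any member of the subsequence. ∎

## Appendix B. Large-margin embeddings

### B.1 Constructing the scaffold

Let $D=\operatorname{rk}\mathcal X$. In this subsection, *bounded* means bounded in terms of $D$, and hence in terms of $d$.

An *assignment* is a map $s:\mathcal H\to\{\pm1\}$. Each $x\in\mathcal X$ gives the assignment $h\mapsto h(x)$. A *literal* is a condition "$h=y$", a *formula* is a Boolean combination of literals, and a *cell* of length $l$ is a conjunction of $l$ literals. Let $\mathcal X_E$ be the set of points satisfying a formula $E$. The rank of a cell $Q$ is $\operatorname{rk}\mathcal X_Q$.

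Set
$$n_D=1,\qquad K_r=n_r^2+2n_r,\qquad n_{r-1}=2n_r(K_r+1)\qquad(0\le r\le D).$$
For $0\le r\le D$, let $T_r$ be the set of assignments $s$ such that

- **(T1)** every cell of length at most $K_r$ satisfied by $s$ has rank at least $r$;
- **(T2)** $s$ satisfies some cell $P_s$ of length at most $n_r$ and rank at most $r$.

Fix one such $P_s$ for each $s$. Put $T_{-1}=\mathcal X$, and let $T$ be the disjoint union of $T_{-1},\dots,T_D$. The members of $T_r$ are the *types of grade $r$*. Define
$$B_t=\{s\in T_{\le r}: s\text{ satisfies }P_t\}\quad(t\in T_r,\ r\ge0),\qquad B_x=\{x\}\quad(x\in T_{-1}).$$
For a literal $b$, let $[b]$ be the set of types satisfying it.

**Lemma B.1.** *Let $r\ge0$, and let $Q$ be a cell of length at most $n_r$ and rank at most $r$.*

1. *At most one member of $T_r$ satisfies $Q$. In particular, $B_t\cap T_r=\{t\}$ for $t\in T_r$.*
2. *Let $E$ be a formula in at most $K_r$ hypotheses that no member of $T_r$ satisfies. Then $\mathcal X_Q\cap\mathcal X_E$ is covered by at most $K_r+1$ cells of length at most $n_r+K_r$ and rank below $r$.*

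*Proof.* (1) Two such types would differ at some $h$. By (T1), both cells $Q\wedge(h=\pm1)$ would have rank at least $r$, so $Q$ would have rank above $r$.

(2) For each $h$, choose $s(h)$ so that $Q_h=Q\wedge(h=-s(h))$ has rank below $r$. This is possible because $Q$ has rank at most $r$.

Suppose that $s$ satisfies a cell $Q'$ of length at most $K_r$ for which $Q\wedge Q'$ has rank below $r$. Then $\mathcal X_Q$ is covered by $Q\wedge Q'$ and the cells $Q_h$ with $h$ occurring in $Q'$, and we are done.

Otherwise (T1) holds for $s$. Also $s$ satisfies $Q$, since a violated literal $b$ of $Q$ would allow $Q'=\neg b$. Thus $s\in T_r$, so $s$ does not satisfy $E$. Every point of $\mathcal X_E$ then disagrees with $s$ at some $h$ occurring in $E$, and the corresponding cells $Q_h$ give the cover. ∎

For $A\subseteq T$, let $\operatorname{cx}(A)$ be the least number of sets $B_t$ whose symmetric difference is $A$, or $\infty$ if there is no such expression.

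**Lemma B.2.** *There is a bounded $c_0$ such that $\operatorname{cx}([b])\le c_0$ and $\operatorname{cx}(B_t\cap B_{t'})\le c_0$ for all literals $b$ and types $t,t'$.*

*Proof.* Call a formula $E$ *$r$-simple* if it involves at most $2n_r$ hypotheses, and $\mathcal X_E$ is covered by at most $n_r$ cells of length at most $n_r$ and rank at most $r$. We claim that then
$$\operatorname{cx}\{s\in T_{\le r}:s\text{ satisfies }E\}\le n_0+\dots+n_r .$$
For $r=-1$ the set is empty.

Let $r\ge0$, and suppose that $s\in T_r$ satisfies $E$. The formula and its covering cells involve at most $K_r$ hypotheses. By (T1), some point of $\mathcal X$ agrees with $s$ on all of them, so $s$ satisfies a covering cell. By Lemma B.1(1), there are at most $n_r$ such types, say $s_1,\dots,s_j$.

Let $E'=E\oplus P_{s_1}\oplus\dots\oplus P_{s_j}$, where $\oplus$ is exclusive or. This formula involves at most $K_r$ hypotheses, and no member of $T_r$ satisfies it. The set $\mathcal X_{E'}$ is covered by at most $2n_r$ cells of length at most $n_r$ and rank at most $r$. Applying Lemma B.1(2) to each of them shows that $E'$ is $(r-1)$-simple. The set in the claim equals
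$$B_{s_1}\,\triangle\cdots\triangle\,B_{s_j}\,\triangle\,\{s\in T_{\le r-1}:s\text{ satisfies }E'\},$$
so the claim follows by induction.

A literal is $D$-simple. If $t$ and $t'$ have grades $0\le r\le r'$, then $P_t\wedge P_{t'}$ is $r$-simple and defines $B_t\cap B_{t'}$ within $T_{\le r}$. If $t$ has grade $-1$, the intersection is $B_t$ or empty. ∎

*Proof of Lemma 4.4.* **Step 1: Cores.** Call $m\subseteq T$ *independent* if $s\notin B_t$ for all distinct $s,t\in m$. Put $U_m=\bigcup_{t\in m}B_t$.

For $A\subseteq T$, build its *core* $g(A)$ as follows. For $r=D,\dots,-1$, add all members of $A\cap T_r$ that lie in no $B_t$ with $t$ already added. The core is independent, and
$$g(A)\subseteq A\subseteq U_{g(A)}. \tag{B.1}$$

Intersection distributes over symmetric difference, so $\operatorname{cx}(A\cap A')\le c_0\operatorname{cx}(A)\operatorname{cx}(A')$. Unions and differences of two sets therefore also have complexity bounded in terms of $D$ and the complexities of the sets.

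Moreover, $A$ has at most $\operatorname{cx}(A)$ members of its highest grade. Indeed, in a shortest expression for $A$, these members are exactly the indices $t$ of highest grade. The core is built in $D+2$ rounds, so $|g(A)|$ is bounded in terms of $D$ and $\operatorname{cx}(A)$.

**Step 2: Profiles.** The *profile* of a finite independent set $m$ is $(|m\cap T_D|,\dots,|m\cap T_{-1}|)$. Order profiles lexicographically. For finite independent sets,
$$z\subseteq U_m\ \text{ and }\ z\ne m\quad\Longrightarrow\quad\operatorname{profile}(z)<\operatorname{profile}(m). \tag{B.2}$$
To see this, let $r$ be the highest grade at which $z$ and $m$ differ. Each $s\in z\cap T_r$ lies in some $B_t$ with $t\in m$ of grade at least $r$. A grade above $r$ would put $t$ in $z$, contradicting independence. So $t=s$, and $z\cap T_r\subsetneq m\cap T_r$.

**Step 3: Bounded closure.** Let $V^{(0)}$ consist of $g(T)$ and the singletons $\{x\}$ with $x\in T_{-1}$. Obtain $V^{(j+1)}$ from $V^{(j)}$ by adding all sets
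$$g(U_m\cap U_{m'})\quad\text{and}\quad g(U_m\cap[b]),\qquad m,m'\in V^{(j)},\ b\text{ a literal}.$$
Since $T=[b]\triangle[\neg b]$, Step 1 bounds the sizes of members of $V^{(j)}$ by a number $\mu_j$ that depends only on $D$ and $j$.

A set first added in round $j+1$ is contained in $U_m$ for some $m$ first added in round $j$. Trace such predecessors back to round $0$. By (B.2), this gives a strictly decreasing sequence of profiles whose $i$-th term has entries at most $\mu_i$.

All finite sequences with these two properties form a finitely branching tree that depends only on $D$. It has no infinite branch, because the lexicographic order is a well-order. By König's lemma it is finite. So the process stops after a bounded number of rounds, and only a bounded number of profiles occur.

**Step 4: The scaffold.** Let $V$ consist of the nonempty sets obtained, arranged in levels by increasing profile, and pad with empty levels up to $N(d)$. The first level consists of the singletons $\{x\}$, which we identify with $\mathcal X$.

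For $A\subseteq T$, write $I_A=\{z\in V:z\subseteq A\}$. Put $S_m=I_{U_m}$, which is a valid shadow by (B.2). The flats are the sets $I_A$ with $A=A_1\cap\dots\cap A_l$, where each $A_i$ is some $U_m$ or $[b]$. They are closed under intersection. The flats $I_h^\pm=I_{[h=\pm1]}$ contain $h^{-1}(\pm1)$ and are disjoint, so $\emptyset$ is also a flat.

It remains to find a top for a nonempty flat $I_A$. Start with $m=g(T)$. While $m\not\subseteq A_i$ for some $i$, replace $m$ by $g(U_m\cap A_i)$. By (B.1), the inclusion $A\subseteq U_m$ is preserved, so $m$ stays nonempty. By (B.2), the profile decreases. The process therefore ends with $m\in V$ and $m\subseteq A\subseteq U_m$. Thus $m\in I_A\subseteq S_m$. ∎

### B.2 The weight inequality

*Proof of Lemma 4.5.* Let $I\subseteq V_{\le k}$ be a flat. Call a linear form $\psi$ in the coordinates $V_{\le k}$ a *$(k,I)$-form* if, for $z\in V_i$ with $i\le k$,
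$$\psi(e_z)+\delta\beta_{ik}=1\ \ (z\in I),\qquad \psi(e_z)+\delta\beta_{ik}\in[-\beta_{ik},-\beta_{ik}/3]\ \ (z\notin I).$$
Then $F_k^I$ is a $(k,I)$-form. For distinct $u,u'\in V_{k+1}$, the average $(F_u+F_{u'})/2$ is a $(k,S_u\cap S_{u'})$-form.

Write $\lesssim$ for an inequality that holds up to an additive error $O_N(\theta\|a\|)$. Put $\|a\|_k=\sum_{i\le k}\beta_{ik}\sum_{z\in V_i}|a_z|$. We prove by induction on $k$ that
$$\psi(a)\lesssim-\tfrac\delta8\|a\|_k \tag{B.3}$$
for every $(k,I)$-form $\psi$ and every $a\in\mathbb R^V$ that is $\theta$-balanced at levels $1,\dots,k$. If $a$ is supported on $V_{\le k}$, then $\|a\|_k\ge\|a\|$, so the lemma follows for small $\theta$.

The case $k=0$ is trivial. For the inductive step, let
$$o_j=\sum_{z\in V_j\setminus I}|a_z|,\qquad q_j=\sum_{z\in V_j\setminus I}\max\{-a_z,0\}.$$

**Step 1: Negative mass outside $I$.** We claim that $q_j\lesssim W_k\sum_{i<j}o_i$ for $j\le k$.

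If $q_j>0$, then (B1) holds at level $j$ with a vertex $v\notin I$, and $q_j=-a_v\lesssim F_v(a)$. The flat $J=S_v\cap I$ lies in $V_{<j}$, so $F_{j-1}^J(a)\lesssim0$ by induction. The difference $F_v-F_{j-1}^J$ is supported on $V_{<j}\setminus I$, with coefficients at most $W_k$ in absolute value. The claim follows.

**Step 2: The contribution from outside $I$.** Let $c_z\in[-\beta_{ik},-\beta_{ik}/3]$ for $z\in V_i\setminus I$ and $i\le k$. Step 1 and the bound $\sum_{i<j\le k}\beta_{jk}\le\beta_{ik}/(16W_k)$ give
$$\sum_{z\in V_{\le k}\setminus I}c_za_z\le\sum_{i\le k}\beta_{ik}\Big(\tfrac43q_i-\tfrac13o_i\Big)\lesssim-\tfrac14\sum_{i\le k}\beta_{ik}o_i. \tag{B.4}$$
The same argument, applied to the empty flat, gives
$$-\sum_{i\le k}\beta_{ik}\,a(V_i)\lesssim-\tfrac14\|a\|_k. \tag{B.5}$$

**Step 3: The contribution from $I$.** Suppose that $I\ne\emptyset$, with top $m\in V_j$. Then $I\subseteq V_{\le j}$ and $I\cap V_j=\{m\}$. We claim that
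$$a_m+F_m(a)\lesssim2o_j.$$
This is immediate under (B2), or under (B1) with $v=m$. Under (B1) with $v\ne m$, we have $a_m=0$, and induction gives $F_m(a)+F_v(a)\lesssim0$. Hence $F_m(a)\lesssim-F_v(a)\lesssim a_v\le o_j$.

Since $I\subseteq S_m$, we can write
$$a_m+F_m(a)=a(I)+\sum_{z\in V_{<j}\setminus I}c'_za_z-\delta\sum_{i<j}\beta_{i,j-1}\,a(V_i),\qquad|c'_z|\le W_k .$$
Using $\beta_{i,j-1}\le W_k$ and $2\le W_k\le\beta_{ik}/32$, we obtain
$$a(I)\lesssim\tfrac1{32}\sum_{i\le k}\beta_{ik}o_i+\tfrac\delta{32}\|a\|_k. \tag{B.6}$$
This also holds when $I=\emptyset$. Adding (B.4), (B.6) and $\delta$ times (B.5) proves (B.3). ∎

### B.3 Bends are balanced

*Proof of Lemma 4.6.* Let $a=\xi+\xi'$. Both summands are nonnegative outside $\sigma$, and neither vanishes there, so $a\ne0$. Admissibility gives, for $v\in V_j$,
$$\big|\Gamma(a,e_v)/\tau_j-a_v-F_v(a)\big|\le\eta W\|a\|\le\theta\|a\|. \tag{B.7}$$

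If $\sigma$ contains a vertex $v\in V_j$, then $a$ vanishes on $V_j\setminus\{v\}$ and $\Gamma(a,e_v)=0$. So (B1) holds.

Now suppose that $\sigma$ misses $V_j$, where $j\le k$. Then $a\ge0$ on $V_j$. For $v\in V_j$, let $Pe_v$ be the $\Gamma$-orthogonal projection of $e_v$ onto the span of $\sigma$, and put $\bar e_v=e_v-Pe_v$. Write $|\cdot|$ for $\Gamma$-length. Both $|Pe_v|$ and $|\bar e_v|$ are at most $\sqrt{\tau_j}$.

Fix $m\in V_j$. On the Euclidean cone over $Z_k(\sigma)$, define $K(0)=0$ and
$$K(y)=|y|\,|\bar e_m|\cos\min\{\pi,\operatorname{dist}(y/|y|,\bar e_m/|\bar e_m|)\}.$$
This function has three properties.

- It is $\sqrt{\tau_j}$-Lipschitz, since $K(y)=|\bar e_m|\lim_{t\to\infty}\big(t-\operatorname{dist}(y,t\bar e_m/|\bar e_m|)\big)$.
- If $y$ and $\bar e_m$ lie in a common cell, then $K(y)\ge\Gamma(y,\bar e_m)=\Gamma(y,e_m)$. This is because the path distance is at most the angle within that cell.
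- $K(\xi)+K(\xi')\le0$, because the two truncated distances sum to at least $\pi$.

Suppose that $\xi_v>0$ for some $v\in V_j\setminus\{m\}$. Then $y=\xi-\xi_v\bar e_v$ lies in a common cell with $\bar e_m$, and is within $\xi_v\sqrt{\tau_j}$ of $\xi$. Also $|\Gamma(\bar e_v,e_m)|=|\Gamma(Pe_v,Pe_m)|\le\tau_j$. Therefore
$$K(\xi)\ge K(y)-\tau_j\xi_v\ge\Gamma(\xi,e_m)-2\tau_j\,\xi(V_j\setminus\{m\}).$$
If there is no such $v$, the resulting bound on $K(\xi)$ follows directly from the second property.

Adding the same bound for $\xi'$ gives $\Gamma(a,e_m)\le2\tau_j\,a(V_j\setminus\{m\})$. With (B.7), this is (B2). ∎

### B.4 Curvature

*Proof of Lemma 4.7.* We choose the scales one at a time so that the following holds for every scaffold with $N$ levels and every face $\sigma\subseteq V_{\le k}$:

> $(*_k)$ The complex $Z_k(\sigma)$ contains no isometrically embedded circle of length at most $2\pi$.

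By (G2) and induction on dimension, $(*_k)$ implies that all the $Z_k(\sigma)$ are CAT(1). The complexes $Z_1(\sigma)$ are discrete, so $(*_1)$ holds.

Suppose that $\tau_1,\dots,\tau_k$ give $(*_k)$, where $k<N$, but that no admissible $\tau_{k+1}$ gives $(*_{k+1})$. Take $\tau_{k+1}=\varepsilon^2$ along a sequence $\varepsilon\to0$. Each term provides a scaffold, a face $\sigma$, and a unit-speed isometrically embedded circle $c$ of length $\ell\le2\pi$ in $Y=Z_{k+1}(\sigma)$.

We suppress the sequence index and pass to subsequences freely. Implied constants do not depend on the index.

**Step 1: The circle does not collapse.** By (G4),
$$g(t)=\Gamma(c(t),e_v)\ \text{ solves }\ g''+g=0\ \text{ on every interval where }c(t)_v>0. \tag{B.8}$$
Indeed, $c''=-c$ within each simplex, and the velocity jumps on such an interval are $\Gamma$-orthogonal to $e_v$.

For $y=c(0)$, we have $1=\sum_{v\notin\sigma}y_v\Gamma(y,e_v)$, with at most $N$ nonzero terms. So some $v\in V_j$ has $y_v\Gamma(y,e_v)\ge1/N$. This gives $\Gamma(y,e_v)>0$ and $\sqrt{\tau_j}\,y_v\ge1/N$.

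The coordinate $\sqrt{\tau_j}\,y_v$ is $\sqrt2$-Lipschitz on $Y$. If $\ell<1/N$, it would be positive on the whole circle. Then (B.8) would give a nonzero sinusoid of period $\ell<2\pi$, which is impossible. Hence $\ell\to\ell_0\in(0,2\pi]$.

**Step 2: The circle enters the new level.** Put $\Lambda=Z_k(\sigma\cap V_{\le k})$. For $u\in V_{k+1}$, the unit vector $e_u/\varepsilon$ has inner product $O(\varepsilon)$ with all lower vertices. Setting these inner products to zero shows that $Y$ is $(1+O(\varepsilon))$-bi-Lipschitz to the CAT(1) complex
$$Y^0=\begin{cases}\Lambda&\text{if $\sigma$ meets }V_{k+1},\\ \text{the join of $\Lambda$ with the discrete set }V_{k+1}&\text{otherwise.}\end{cases}$$

Apply Lemma A.1 to four equally spaced points of $c$, viewed in $Y^0$. We obtain four points in one of the complexes $Y^0$, with consecutive distances $\ell_0/4$ and opposite distances $\ell_0/2$. Joining them in order gives a closed local geodesic. By (G2), it is an isometrically embedded circle, and $\ell_0=2\pi$. By $(*_k)$ this cannot happen in $\Lambda$, so we may assume that $\sigma$ misses $V_{k+1}$.

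Let $s(t)=\varepsilon\sum_{u\in V_{k+1}}c(t)_u$ be the height of the circle above the subcomplex $\Lambda$, and let $\max_ts(t)\to A$. If $A=0$, the four points can be moved into $\Lambda$ at a cost of $o(1)$. The join metric on $\Lambda$ is its own metric truncated at $\pi$, so the same argument contradicts $(*_k)$. Thus $A>0$.

**Step 3: The circle makes two excursions.** Let the maximum height occur at $t=0$, where $c(0)_u>0$ for some $u\in V_{k+1}$. Let $\alpha$ and $\alpha'$ be the join angles of $c(0)$ and $c(\ell/2)$. Their sines equal the respective heights up to $O(\varepsilon)$.

The cosine of the distance between these points tends to $-1$. By (A.1), it is at least $-\cos(\alpha-\alpha')$ in all cases, and at least $-\cos(\alpha+\alpha')$ if both points use the same vertex of $V_{k+1}$. Hence $s(\ell/2)\to A$, and $c(\ell/2)$ uses a vertex $u'\ne u$.

Let $J$ be the maximal interval around $0$ on which $c(t)_u>0$. By (B.8),
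$$s(t)+\varepsilon F_u(c(t))=\Gamma(c(t),e_u/\varepsilon)=B\cos(t-t_0)\qquad(t\in J)$$
for some amplitude $B$ and phase $t_0$. The left side is at least $-O(\varepsilon)$, and equals $A+o(1)$ at $t=0$. So $J$ is a proper arc, with endpoints $\xi,\xi'\in\Lambda$ at which the sinusoid is $O(\varepsilon)$. It contains exactly one peak of the sinusoid, and $B\to A$. Expanding the arccosine at the two endpoints gives
$$|J|=\pi-\frac\varepsilon A\,F_u(\xi+\xi')+o(\varepsilon).$$

In the same way, the maximal interval $J'$ around $\ell/2$ on which $c(t)_{u'}>0$ has endpoints $\zeta,\zeta'\in\Lambda$, and
$$|J'|=\pi-\frac\varepsilon A\,F_{u'}(\zeta+\zeta')+o(\varepsilon).$$

**Step 4: The two excursions are too long.** The arcs $J$ and $J'$ are disjoint, and $\ell\le2\pi$. So the gaps between them have length $O(\varepsilon)$, and $F_{u'}(\zeta+\zeta')=F_{u'}(\xi+\xi')+O(\varepsilon)$. The inequality $|J|+|J'|\le2\pi$ now gives
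$$(F_u+F_{u'})(\xi+\xi')\ge-o(1).$$
Since $c$ is isometrically embedded, $\operatorname{dist}_\Lambda(\xi,\xi')\ge\operatorname{dist}_Y(\xi,\xi')=\pi-o(1)$.

Apply Lemma A.1 to $\Lambda$, the points $\xi,\xi'$, and the form $F_u+F_{u'}$. In one of the scaffolds, we obtain distinct $u,u'\in V_{k+1}$ and points $\xi,\xi'\in Z_k(\sigma)$ with
$$\operatorname{dist}(\xi,\xi')\ge\pi\qquad\text{and}\qquad(F_u+F_{u'})(\xi+\xi')\ge0.$$
This contradicts Lemmas 4.5 and 4.6. Hence a suitable $\tau_{k+1}$ exists, and induction gives $(*_N)$. ∎

## Appendix C. Dimension–margin trade-off

### C.1 Linear and hyperbolic spaces

*Proof of Theorem 5.1.* Fix an integer $t>2/\epsilon$. There is a bipartite graph with $n$ vertices on each side, no copy of $K_{t,t}$, and $\Omega_t(n^{2-2/t})$ edges (Erdős and Spencer, 1974). Each of its spanning subgraphs defines a class on $n$ points, with edges as positive labels.

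Each such class has Littlestone dimension at most $2t$. Indeed, a learner can predict $-1$ on new points until it has seen $t$ positive points, after which fewer than $t$ hypotheses remain. Theorem 4.1 therefore gives part 1.

The *sign rank* of a sign matrix is the least rank of a real matrix with those signs. There are at most $2^{O(kn\log n)}$ sign matrices of order $n$ and sign rank at most $k$ (Warren, 1968; Alon, Frankl and Rödl, 1985). So one of our classes has sign rank
$$\Omega_t\big(n^{1-2/t}/\log n\big). \tag{C.1}$$
Fix this class. A realization by halfspaces of $\mathbb R^k$ gives sign rank at most $k+1$. By the Klein model, so does a realization in $\mathbb H^k$. This proves part 2.

For part 3 we use the lemma of Johnson and Lindenstrauss (1984): squared distances among $q$ points of a Hilbert space can be preserved within factors $1\pm\rho$ in dimension $O(\rho^{-2}\log q)$. Apply it to the points, the unit normals and the origin. It shows that margin $\gamma$ in a Hilbert unit ball gives sign rank $O(\gamma^{-2}\log n)$. Together with (C.1), this proves the Hilbert case.

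Now take an embedding into $\mathbb H^k$ with margin $\gamma$, and a nonconstant hypothesis $h$. Centre the Klein model at the midpoint of a shortest segment between the two convex hulls, and let $w$ be its unit direction towards the positive hull. Each hull lies beyond the hyperplane perpendicular to the segment at the corresponding endpoint. So the Klein coordinates of the data satisfy $h(x)\langle x,w\rangle\ge\tanh\gamma$.

Put $p_h^\pm=\pm w/2$. For fixed $x$, the numbers $\cosh\operatorname{dist}(x,p_h^\pm)$ are proportional to $1\mp\langle x,w\rangle/2$. Hence, with $y=h(x)$,
$$\cosh\operatorname{dist}(x,p_h^{-y})-1>(1+\tanh\gamma)\big(\cosh\operatorname{dist}(x,p_h^{y})-1\big).$$

In the upper half-space model,
$$\cosh\operatorname{dist}\big((u,s),(u',s')\big)-1=\frac{|u-u'|^2+(s-s')^2}{2ss'}.$$
Following Benjamini and Makarychev (2009), apply the Johnson–Lindenstrauss lemma to the horizontal coordinates of the at most $3n$ data points and prototypes, with $\rho=(\tanh\gamma)/3$. Every point remains strictly closer to its correct prototype.

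Bisectors in hyperbolic space are hyperplanes, so the sign rank is $O(\log n/\tanh^2\gamma)$. By (C.1), $\tanh\gamma=O_t(n^{-1/2+1/t}\log n)$, which proves part 3. ∎

### C.2 General nonpositive curvature

*Proof of Proposition 5.2.* Let $\mathcal H$ consist of the $2^d$ coordinate functions on $\mathcal X=\{\pm1\}^{2^d}$. Then $\operatorname{Ldim}\mathcal H\le\log_2|\mathcal H|=d$.

Suppose that $\varphi$ has margin $\gamma$, that $\varphi(S)$ lies in a ball with centre $o$ and radius $r$, and that $h$ takes both values on $S$. One of the closed convex sets $\overline{A_h^\pm}$ is at distance at least $\gamma$ from $o$. Let $o'$ be the projection of $o$ onto that set. By [BH, II.2.4], each of its points $p$ satisfies
$$\operatorname{dist}(p,o')^2\le\operatorname{dist}(p,o)^2-\gamma^2.$$
So the corresponding part of $S$ lies in a ball of squared radius $r^2-\gamma^2$.

Start with $S=\mathcal X$ and $r=1$, and fix the $2^d$ coordinates one after another in this way. This gives $2^d\gamma^2\le1$. ∎
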